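# How much do near-optimal shallow sigmoid networks magnify areas near decision boundaries?

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained classifiers are observed to induce a Riemannian metric on input space that magnifies areas near decision boundaries. Here, we derive this effect from the training objective and compute its size. We study one-hidden-layer sigmoid networks in mean-field scaling that nearly minimize the logistic loss on noiseless data with weight decay $\lambda\to0$. Their width exceeds an explicit power of $1/\lambda$, and the data density $\rho$ is positive near the part of the boundary under study. For a smooth planar boundary, consider any curved arc that is crossed transversally by the tangent line at another curved point. The root-mean-square magnification on that arc exceeds its bulk value by a factor of order at least $\lambda^{-1/14}$. For a convex planar boundary of curvature $\kappa>0$, we determine the limit of the learned metric. The hidden units condense onto tangent lines, so that the boundary is a caustic. Along it, the magnification is asymptotically at least an explicit multiple of $\lambda^{-2/7}\rho^{1/2}\kappa^{1/4}$, with equality once a vanishing fraction of units is discarded. For the unit sphere in dimension $d\ge3$, the magnification induced by rotation-invariant minimizers of infinite width peaks at radius $d/\sqrt{d^2-4}$. These results concern near-minimizers, however they are found, and not the trajectory of gradient descent.

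## 1 Introduction

A feature map turns input space into a Riemannian manifold, whose volume element records where the representation spends its resolution. Amari and Wu (1999) proposed to improve kernel classifiers by enlarging this volume element near the decision boundary by hand. Zavatone-Veth, Yang, Rubinfien and Pehlevan (2023) found in experiments that neural networks do the same without being asked. They hoped to read useful geometric priors off the learned metric. However, their analytical results cover only fixed or random weights and small perturbations of the random case.

It is not obvious that the effect must occur. An accurate classifier's output probability changes quickly at the boundary, but a large readout can achieve this with an undistorted hidden layer. Indeed, there are perfect classifiers whose hidden layer expands most far from the boundary, and existing guarantees for hidden layers assume structural properties of the trained network (Panahi et al., 2026). Appendix A reviews related work.

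In this work, we obtain the geometry of shallow sigmoid networks from near-optimality alone, in the limit of small weight decay. First, in §3, we show that every network within a constant factor of the optimum stretches lengths across the curved parts of a smooth planar boundary. It also magnifies areas, in mean square, on curved arcs crossed by a tangent line. This covers the sinusoidal task of Zavatone-Veth et al. Then, in §4, we solve the problem exactly for convex planar boundaries of positive curvature. We find the optimal value, the distribution of hidden units, a law for the magnification along the boundary, and the limiting metric on the whole plane. Finally, in §5, we solve the rotation-invariant problem in every dimension $d\geq3$ and transfer the planar results to finite samples.

## 2 Preliminaries

Let $\phi(z)=1/(1+e^{-z})$. A *network* consists of an output bias $a_0$ and a probability measure $\mu$ on *units* $(a,w,b)\in\mathbb R\times\mathbb R^d\times\mathbb R$. It has width $n$ if $\mu$ is uniform on $n$ units, repetitions allowed. Width $n=\infty$ places no restriction on $\mu$. Write $\mathbb E$ for the average over $\mu$ and $z=w\cdot x+b$ for the preactivation. The output and the metric pulled back from the hidden layer are
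$$f(x)=a_0+\mathbb E[a\phi(z)],\qquad g(x)=\mathbb E[\phi'(z)^2ww^\top].$$
The *magnification* is $\sqrt{\det g}$. In the plane, the Cauchy–Binet formula gives
$$\det g=\tfrac12\,\mathbb E\,\mathbb E'\big[\phi'(z)^2\phi'(z')^2(w\wedge w')^2\big],\tag{1}$$
where $(w',b')$ is an independent unit and $w\wedge w'=w_1w_2'-w_2w_1'$.

Inputs have a bounded, compactly supported density $\rho$. The label is $y=\operatorname{sgn}F(x)$, where $F$ is smooth, the boundary $\Sigma=\{F=0\}$ is compact, and $\nabla F\ne0$ on $\Sigma$. We may take $F$ to be the signed distance near $\Sigma$ and constant outside a compact set. With $\ell(z)=\log(1+e^{-z})$, the objective is
$$J=\mathcal L+\lambda\,\mathbb E[a^2+|w|^2],\qquad \mathcal L=\int\ell(yf)\,\rho\,dx .$$
Biases are not penalized. We write $J_n^*$ for the infimum of $J$ at width $n$.

In the plane, we parameterize $\Sigma$ by arc length as $\gamma(s)$. Its unit tangent is $T$, its unit normal $\nu$ points toward $y=+1$, and its curvature is $\kappa=|\gamma''|$. Near $\Sigma$ we use the coordinates $x=\gamma(s)+t\nu(s)$. A *curved arc* is a closed arc of $\Sigma$ on which $\kappa>0$ and near which $\rho$ is continuous and positive. A curved arc is *crossed* if, at one of its interior points, it is met transversally by the tangent line at an interior point of some curved arc.

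Limits are taken as $\lambda\to0$ with the data fixed. The positive constants $c,C$ do not depend on $\lambda$ or on the network, and $\asymp$ denotes equality up to such constants.

## 3 Magnification along smooth planar boundaries

A heuristic explains the exponents. A unit with $|w|=W$ is sensitive only in a strip of width $1/W$. A transversal strip covers a length $1/W$ of the boundary, while a tangent strip covers a length $W^{-1/2}$. Units with $a\approx|w|\approx W$, spread over the tangent lines, therefore give $f$ a slope of order $W^{3/2}$ across $\Sigma$. The loss is of the order of the inverse slope. Balancing $W^{-3/2}$ against $\lambda W^2$ gives $W=\lambda^{-2/7}$.

**Theorem 1.** *Let $d=2$, suppose that $\Sigma$ contains a curved arc, and put $W=\lambda^{-2/7}$. Then $J_n^*\asymp\lambda^{3/7}$, uniformly for $\lambda^{-4/7}\le n\le\infty$. Fix $C_0$. For small $\lambda$, every network with $J\le C_0\lambda^{3/7}$ has the following properties.*

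*(a) For each fixed curved arc $I$ and bounded region $\Omega$,*
$$\int_Ig(\nu,\nu)\,ds\asymp W^{3/2},\qquad\int_\Omega\operatorname{tr}g\,dx\le CW .$$
*For each fixed $\epsilon>0$, the bound $g(\nu,\nu)\ge c_\epsilon W^{3/2}$ holds on $I$ outside a set of length $\epsilon$.*

*(b) For each fixed crossed arc $I$,*
$$\int_I\det g\,ds\ge cW^{5/2},\qquad\int_{\mathbb R^2}\det g\,dx\le CW^2 .$$

By (b), the root-mean-square magnification on a crossed arc exceeds that on any fixed region by a factor of at least $c\lambda^{-1/14}$. The proof is in Appendices B and C.

Consider the task of Zavatone-Veth et al., with uniform data on $[-1,1]^2$ and boundary $x_2=\frac35\sin(7x_1-1)$, closed up smoothly outside the square. Every arc inside the square contains a crossed arc. To see this, take a point $q$ that is not a crest or trough. At least three other points of the curve in the open square have the same height, so two of them lie on one side of $q$. Between these two, the slope of the chord from $q$ has an extremum, and the tangent there passes through $q$. Only finitely many $q$ lie on an inflectional or double tangent, which proves the claim.

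## 4 The learned geometry for convex boundaries

Now let $\Sigma$ be a closed convex curve with $\kappa>0$ and $y=+1$ outside, and let $\rho$ be smooth and positive near $\Sigma$. The function
$$P(u)=\int_{\mathbb R}\phi'(u-v^2)\,dv$$
has a unique maximizer $u_*\in(0,2)$ (Appendix D). Put $P_*=P(u_*)$ and define
$$Z=\int_\Sigma\rho^{1/2}\kappa^{1/4}ds,\qquad m=\frac{\rho^{1/2}\kappa^{1/4}}{Z},\qquad \omega=\frac{\pi^2Z^2}{48P_*},\qquad W=\Big(\frac\omega\lambda\Big)^{2/7}.$$
Two objects describe the learned geometry. The first is a profile that does not depend on the data:
$$V(\tau)=2\sqrt{Q_0(\tau)Q_2(\tau)},\qquad Q_j(\tau)=\int_{\mathbb R}v^j\phi'(u_*+\tau-v^2)^2\,dv .$$
The second is a metric. A point $x$ outside $\Sigma$ lies on two tangent lines, which touch $\Sigma$ at $\gamma(p_1)$ and $\gamma(p_2)$. With $l_i=|x-\gamma(p_i)|$, set
$$g_\infty(x)=\frac16\sum_{i=1,2}\frac{m(p_i)}{\kappa(p_i)\,l_i}\,\nu(p_i)\nu(p_i)^\top,\tag{2}$$
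and set $g_\infty=0$ inside $\Sigma$.

**Theorem 2.** *In this setting, fix $\delta>0$. If $\lambda^{-1/7-\delta}\le n\le\infty$, then $J_n^*=(7+o(1))\lambda W^2$. Every family of networks with $J\le(7+o(1))\lambda W^2$ has the following properties.*

*(a) (Condensation.) There are sets $G$ of units with $\mu(G)\to1$ on which, uniformly and up to the symmetry $(a,w,b)\mapsto-(a,w,b)$,*
$$a=(\sqrt2+o(1))W,\qquad z=u_*+o(1)+(1+o(1))\,W\,\nu(p)\cdot(x-\gamma(p)).$$
*Here $p$ depends on the unit, and its distribution converges weakly to $m\,ds$.*

*(b) (Magnification law.) Let $g^G=\mathbb E[1_G\,\phi'(z)^2ww^\top]$, so that $\det g\ge\det g^G$. For every $\tau\in\mathbb R$,*
$$\frac1W\sqrt{\det g^G}\Big(\gamma(s)+\frac\tau W\nu(s)\Big)\longrightarrow\frac{V(\tau)}Z\,\rho^{1/2}\kappa^{1/4}\qquad\text{in }L^1(\Sigma).$$

*(c) (Limiting metric.) For the full network, $g/W\to g_\infty$ and $\det g/W^2\to\det g_\infty$ when integrated against any compactly supported continuous function on $\mathbb R^2$.*

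*(d) (Contrast.) If the width satisfies $n=o(W)$, then $\int_{\mathbb R^2}\sqrt{\det g}\,dx=o(W)$. Hence the ratio of the mean magnification on $\Sigma$ to that on any fixed region diverges.*

The proof is in Appendix E. A sum-of-squares lower bound on $J$, matched by a construction, gives (a). Part (b) needs more, because the metric at a boundary point sees only the units that touch $\Sigma$ within distance $W^{-1/2}$. We must rule out clustering at that scale. Optimality controls the value and the slope of $f$ on $\Sigma$, which are two convolutions of the density of units. The Fourier transforms of the two kernels have no common zero, so Wiener's Tauberian theorem applies.

The lower bound on $\det g$ given by (b) is attained by the networks constructed in Appendix E.1. It cannot be an equality for all near-minimizers. At infinite width, a vanishing fraction of sharp transversal units with $a=0$ can raise $\det g$ on $\Sigma$ at negligible cost.

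Formula (2) also gives the curvature of the limiting representation.

**Corollary 3.** *Let $R_\infty$ be the Ricci scalar of $g_\infty$. At $x=\gamma(s)+t\nu(s)$, as $t\downarrow0$,*
$$\sqrt{\det g_\infty}\to\frac{m(s)}3,\qquad R_\infty\sim\frac{3\sqrt{\kappa(s)}}{m(s)\,(2t)^{3/2}} .$$

Thus the limiting metric collapses the inner class to a point, and its curvature is positive and unbounded just outside the boundary. In the random networks solved by Zavatone-Veth et al., the curvature was negative. For the unit circle with radial data, $\sqrt{\det g_\infty}=1/(6\pi|x|^2)$ for $|x|>1$, so the magnification is largest exactly at the boundary.

## 5 Beyond the planar population loss

### 5.1 Higher dimensions

The advantage of tangent units is special to the plane. For $d\ge3$, one coordinate of a uniform point on the sphere has a bounded density. A slab of width $1/W$ therefore covers a fraction $O(1/W)$ of the sphere, whether it is tangent or not. Nevertheless, the learned volume element still peaks near the boundary.

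**Theorem 4.** *Let $d\ge3$ and $y=\operatorname{sgn}(|x|-1)$. Let $\rho$ be radial, bounded above and below by positive constants on a ball of radius greater than $1$, and zero outside it. At infinite width, $J$ has rotation-invariant minimizers, and $J_\infty^*\asymp\lambda^{1/3}$. For any such minimizers,*
$$|w|\to\infty,\qquad|b|/|w|\to(d-2)^{-1/2},$$
*uniformly over $\mu$-almost all units. Moreover, for a constant $C_d>0$ and locally uniformly in $x\neq0$,*
$$\frac{\sqrt{\det g(x)}}{(\mathbb E|w|)^{d/2}}\longrightarrow\mathcal V_d(|x|),\qquad\mathcal V_d(r)=C_d\,r^{-\frac{d+2}2}\Big(1-\frac1{(d-2)r^2}\Big)_+^{\frac{(d+1)(d-2)}4}.$$
*The unique maximizer of $\mathcal V_d$ is $r=d/\sqrt{d^2-4}$.*

The proof is in Appendix F. In high dimension, the units' hyperplanes pass close to the center, yet the peak lies within $O(d^{-2})$ of the boundary. The peak is also exponentially pronounced. As $d\to\infty$,
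$$\frac2d\log\frac{\mathcal V_d(1)}{\mathcal V_d(r)}\to\log r+\frac1{2r^2}-\frac12,$$
which is positive for every $r\ne1$.

### 5.2 Finite samples and noisy gradient flow

Let $\hat J$ be the objective with $\mathcal L$ replaced by the average loss on $N$ independent samples.

**Proposition 5.** *Take the data and widths of Theorem 1 or Theorem 2, and let $N\lambda^{10/7}\to\infty$. With probability tending to one, width-$n$ networks that minimize $\hat J$ to within $o(\lambda^{3/7})$ satisfy $J\le(1+o(1))J_n^*$. The corresponding theorem then applies to them.*

The proof is in Appendix G. One way to find such networks is Langevin dynamics at finite width, with an arbitrarily small quadratic penalty on the biases. Its law converges to a Gibbs measure, which concentrates on the global minimizers as the noise vanishes. We claim no bound on the time this takes.

## 6 Discussion

We have shown that, for shallow sigmoid networks in the settings above, magnification near the boundary follows from minimizing cross-entropy with weight decay. For convex planar boundaries, the resulting geometric prior is explicit and strongly anisotropic. On $\Sigma$, the proof of Theorem 2 gives
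$$g^G(\nu,\nu)\propto W^{3/2}\rho^{1/2}\kappa^{-1/4},\qquad g^G(T,T)\propto W^{1/2}\rho^{1/2}\kappa^{3/4}.$$
Sharply curved parts of the boundary are magnified most, and the extra area comes from stretching along the boundary. Zavatone-Veth et al. also saw the largest volume elements at the crests of their sinusoid. That boundary is not convex, however, and their experiment used a finite training time in place of weight decay.

The main limitation is that we do not prove that plain gradient descent reaches a near-minimizer. The results are also asymptotic, and the contrast in Theorem 1(b) is guaranteed to grow only slowly. Corollary 3 describes the curvature of the limiting metric, and we have not shown that the curvatures at positive $\lambda$ converge to it. An exact law for non-convex boundaries remains open, as do extensions to other activations and to deep networks.

## References

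- S. Amari and S. Wu. Improving support vector machine classifiers by modifying kernel functions. *Neural Networks* 12, 1999.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18, 2017.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39, 1993.
- P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3, 2002.
- C. Burges. Geometry and invariance in kernel based methods. In *Advances in Kernel Methods*, 1999.
- E. Candès. Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.* 6, 1999.
- E. Candès and D. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.* 57, 2004.
- N. A. Cayco-Gajic and A. Pellegrino. Geometry-aware similarity metrics for neural representations on Riemannian and statistical manifolds. arXiv:2603.28764, 2026.
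- L. Chizat and F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*, 2020.
- Y. Cho and L. Saul. Analysis and extension of arc-cosine kernels for large margin classification. arXiv:1112.3712, 2011.
- S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS* 115, 2018.
- L. Modica. The gradient theory of phase transitions and the minimal interface criterion. *Arch. Ration. Mech. Anal.* 98, 1987.
- N. Murata. An integral representation of functions using three-layered networks and their approximation bounds. *Neural Networks* 9, 1996.
- A. Nayebi and S. Ganguli. Biologically inspired protection of deep networks from adversarial attacks. arXiv:1703.09202, 2017.
- G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.
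- S. Panahi, A. Nazerian and A. Pezeshki. Dynamics to decision: a mathematical theory of Lyapunov spectra and decision boundaries in deep classifiers. arXiv:2609.39190, 2026.
- J. Park, I. Pelakh and S. Wojtowytsch. Minimum norm interpolation by perceptra: explicit regularization and implicit bias. arXiv:2311.06138, 2023.
- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.
- W. Rudin. *Functional Analysis*, 2nd edition. McGraw-Hill, 1991.
- L. Storm, H. Linander, J. Bec, K. Gustavsson and B. Mehlig. Finite-time Lyapunov exponents of deep neural networks. *Phys. Rev. Lett.* 132, 2024.
- J. Zavatone-Veth, S. Yang, J. Rubinfien and C. Pehlevan. How does training shape the Riemannian geometry of neural network representations? arXiv:2301.11375, 2023.

## Appendix A. Overview of related work

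The metrics of fixed kernels and random networks were computed by Burges (1999), Cho and Saul (2011), Poole et al. (2016) and Zavatone-Veth et al. (2023). The last of these also contains formula (1). For trained networks, expansion near class boundaries has been observed by Zavatone-Veth et al., Storm et al. (2024), and Cayco-Gajic and Pellegrino (2026). Nayebi and Ganguli (2017) reported the analogous effect for the Fisher metric of the output.

The closest theoretical work is that of Panahi et al. (2026). For two Gaussian classes, they prove that the optimal probability map expands most on the Bayes boundary. For hidden layers, they give a counterexample and sufficient structural conditions. We know of no earlier derivation of the hidden-layer volume element near a curved boundary from a standard training objective.

Our methods draw on several sources. Optimization over measures on units follows Bach (2017), Mei et al. (2018) and Chizat and Bach (2020), and Mei et al. also use the reduction to rotation-invariant measures. Lemma 8 is a version of the ridgelet representation (Murata, 1996; Candès, 1999; see also Ongie et al., 2020). Sampling units from such a representation is the Maurey–Barron argument (Barron, 1993). Covering a curve by $W^{-1/2}\times W^{-1}$ boxes is the parabolic scaling of curvelets (Candès and Donoho, 2004). Matching a lower bound with a construction is the usual strategy for sharp-interface limits (Modica, 1987), and Park et al. (2023) use it for networks with vanishing weight decay in regression.

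## Appendix B. Basic estimates in the plane

Here $W$ is a fixed multiple of $\lambda^{-2/7}$, and we write $\alpha=a/W$ and $r=|w|/W$. We have $\int\phi'=1$ and $\int\phi'^2=1/6$. Using preactivations as coordinates, together with (1), gives
$$\int_\Omega\operatorname{tr}g\le\frac{\operatorname{diam}\Omega}6\,\mathbb E|w|,\qquad\int_{\mathbb R^2}\det g\le\frac{(\mathbb E|w|)^2}{72},\qquad\int_{\mathbb R^2}\sqrt{\det g}\le\frac n2.\tag{B.1}$$
For the last bound, note that $\sqrt{\det g}\le n^{-1}\sum_{j<k}|w_j\wedge w_k|\,\phi'(z_j)\phi'(z_k)$.

**Lemma 6.** *Let $I$ be a curved arc. For small $|t|$ and every unit with $w\neq0$, the function $s\mapsto z(\gamma(s)+t\nu(s))$ has at most $C$ intervals of monotonicity on $I$, and $\int_Ie^{-|z|/2}ds\le C|w|^{-1/2}$.*

*Proof.* The angle $\theta$ between $\nu(s)$ and $w$ is a parameter comparable to $s$, and $|dz/d\theta|\asymp|w||\sin\theta|$. This gives the first claim. Treating $|\sin\theta|\le|w|^{-1/2}$ and its complement separately shows that $z$ lies in any given unit interval on a set of length at most $C|w|^{-1/2}$. Sum over unit intervals. ∎

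Define the rescaled slope and a truncated loss by
$$D(s)=W^{-3/2}\partial_\nu f(\gamma(s)),\qquad\Lambda_L(D)=2\int_0^L\ell(vD)\,dv .$$
The function $\Lambda_L$ is decreasing and has positive second derivative. As $L\to\infty$, it converges to $\Lambda(D)=\pi^2/(6D)$ in $C^1$ on compact subsets of $(0,\infty)$.

**Lemma 7.** *Let $I$ be a curved arc, and suppose that $J\le CW^{-3/2}$. Then $\mathbb E[\alpha^2+r^2]$, $\|D\|_{L^1(I)}$ and $\|f\|_{L^1(I)}$ are bounded. For each fixed $L$,*
$$W^{3/2}\mathcal L\ge\int_I\rho\,\Lambda_L(D)\,ds-o(1).\tag{B.2}$$

*Proof.* The penalty bounds $\mathbb E[\alpha^2+r^2]$. Since $\phi'(z)\le e^{-|z|}$, Lemma 6 shows that a unit contributes at most $C|\alpha|\sqrt r$ to $\|D\|_{L^1(I)}$.

As $\log\phi'$ is 1-Lipschitz, we have $|\phi'(z)-\phi'(\tilde z)|\le|z-\tilde z|^{1/2}(\phi'(z)+\phi'(\tilde z))$. Lemma 6 then gives
$$\|\partial_tf(\cdot,t)-\partial_tf(\cdot,0)\|_{L^1(I)}\le C|t|^{1/2}\,\mathbb E[|a||w|]\le CW^2|t|^{1/2}.$$
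Integrating in $t$,
$$\|f(\cdot,vW^{-3/2})-f(\cdot,0)-vD\|_{L^1(I)}\le C|v|^{3/2}W^{-1/4}.$$
Restrict the loss to the strip $|t|\le LW^{-3/2}$ over $I$, where $\rho\,dx=(1+o(1))\rho(\gamma(s))\,ds\,dt$. Since $\ell$ is 1-Lipschitz,
$$W^{3/2}\mathcal L\ge\int_I\rho\int_0^L\big[\ell(vD+f(s,0))+\ell(vD-f(s,0))\big]\,dv\,ds-o(1).$$
Convexity of $\ell$ gives (B.2). The bracket is at least $|f(s,0)|-v|D|$, so taking $L=1$ bounds $\|f\|_{L^1(I)}$. ∎

## Appendix C. Smooth planar boundaries: proof of Theorem 1

### C.1 An integral representation

Call a family of smooth functions on $\mathbb R^2$ *bounded* if its members are supported in a common disk and their derivatives of each order are uniformly bounded.

**Lemma 8.** *Each member $\psi$ of a bounded family can be written on all of $\mathbb R^2$ as $\psi(x)=\int\phi(w\cdot x+b)\,d\sigma(w,b)$, where $\int(1+|w|)^k\,d|\sigma|\le C_k$ for every $k$.*

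*Proof.* Fourier inversion in polar coordinates gives $\psi(x)=\int_{S^1}q_\theta(\theta\cdot x)\,d\theta$, where $\hat q_\theta(\xi)$ is a constant multiple of $|\xi|\hat\psi(\xi\theta)$. Let $(\chi_j)_{j\ge0}$ be a smooth, even, dyadic partition of unity on $\mathbb R$, with $\chi_0$ covering the origin. Since $\widehat{\phi'}(\xi)=\pi\xi/\sinh\pi\xi>0$, we may define $c_{\theta,j}$ by
$$\hat c_{\theta,j}(\xi)=i\xi\,\hat q_\theta(\xi)\,\chi_j(\xi)\big/\widehat{\phi'}(2^{-j}\xi).$$
Then $\|c_{\theta,j}\|_{L^1}\le C\|\hat c_{\theta,j}\|_{H^1}\le C_k2^{-jk}$ for all $k$, and $q_\theta'=\sum_jc_{\theta,j}*[2^j\phi'(2^j\cdot)]$. Integrating from $-\infty$, where $q_\theta$ vanishes, gives
$$q_\theta(t)=\sum_j\int c_{\theta,j}(u)\,\phi(2^j(t-u))\,du .$$
Integrate over $\theta$. ∎

### C.2 The optimal value

Let $\beta$ be smooth, odd and supported in $[-2,2]$, with $u\beta(u)\ge0$ and $\beta(u)=u$ on $[-1,1]$. For large $K$, put $\psi_K=K^{-1/2}\beta(KF)$.

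Split $\beta(KF)$ into $O(\sqrt K)$ pieces, using a smooth partition of unity in $s$ at scale $K^{-1/2}$. For the piece near $s_0$, substitute
$$x=\gamma(s_0)+K^{-1/2}X_1T(s_0)+K^{-1}X_2\nu(s_0).$$
We have $t=\nu(s_0)\cdot(x-\gamma(s_0))+O(|x-\gamma(s_0)|^2)$. Hence the piece has bounded support in $X$, and there $\sqrt K(s-s_0)$ and $Kt$ have bounded $X$-derivatives of every order. The pieces therefore form a bounded family in $X$. Apply Lemma 8 and return to $x$, which multiplies weights by at most $K$. This represents $\psi_K$ by a measure with $\int d|\sigma|\le C$ and $\int|w|^2d|\sigma|\le CK^2$.

Now take $f=W(\psi_W+\psi_{\sqrt W}+F)$. All three terms have the sign of $y$. Use the first where $|F|\le W^{-1}$, the second where $W^{-1}\le|F|\le W^{-1/2}$, and the third elsewhere. This gives $yf\ge\min(W^{3/2}|F|,W^{1/4})$, so $\mathcal L\le CW^{-3/2}$.

Up to an additive constant, $f$ is represented by a measure $\sigma$ with $\int d|\sigma|\le C_1W$ and $\int|w|^2d|\sigma|\le CW^3$. Distribute units according to $|\sigma|/(C_1W)$, with $a=\pm C_1W$ according to the sign of $\sigma$. Put the remaining mass on the zero unit. This network has $J\le CW^{-3/2}$.

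For finite $n\ge W^2$, sample $n$ units independently. By Hoeffding's lemma, the error $\varepsilon(x)$ in $f$ satisfies $\mathrm E\,e^{|\varepsilon(x)|}\le C$. Since $|\ell'|\le\ell$,
$$\ell(z+\varepsilon)\le e^{|\varepsilon|}\ell(z).\tag{C.1}$$
So the sampled network has expected objective at most $CW^{-3/2}$.

Conversely, if $J\le W^{-3/2}$, then Lemma 7 with $L=1$ and Jensen's inequality give $W^{3/2}\mathcal L\ge c$. Thus $J_n^*\asymp W^{-3/2}=\lambda^{3/7}$.

### C.3 Tangent units and lengths

Suppose that $J\le C_0W^{-3/2}$. The upper bounds in (a) and (b) follow from (B.1) and from Lemma 6, which gives $\int_I\operatorname{tr}g\,ds\le C\,\mathbb E|w|^{3/2}$.

Call a unit *$M$-tangent at $s$* if
$$|\alpha|\le M,\qquad M^{-1}\le r\le M,\qquad|z(\gamma(s))|\le M,\qquad|w\cdot T(s)|\le M\sqrt W .$$
The units that are not $M$-tangent at $s$ contribute to $D(s)$ a function of $L^1(I)$ norm at most $CM^{-1/2}$. There are three cases.

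- Units violating one of the first two conditions contribute at most $C|\alpha|\sqrt r$ each. For them, $|\alpha|\sqrt r\le M^{-1/2}(|\alpha|+\alpha^2+r^2)$.
- Where $|z|>M$, we have $\phi'(z)\le e^{-M/2}e^{-|z|/2}$, and Lemma 6 applies.
- Over the set where $|dz/ds|>M\sqrt W$, we have $\int\phi'(z)\,ds\le C/(M\sqrt W)$. The contribution is at most $C|\alpha|r/M$.

By (B.2) with $L=1/\eta$, the set $\{s\in I:D(s)<\eta\}$ has length at most $C\eta$. The $M$-tangent units contribute at most $M^2\sqrt W$ times their mass to $D(s)$. Given $\epsilon$, choose $\eta$ small and then $M$ large. We obtain
$$\mu\{M\text{-tangent at }s\}\ge c_\epsilon W^{-1/2}\quad\text{on $I$, outside a set of length }\epsilon.\tag{C.2}$$
Each such unit has $\phi'(z)^2(w\cdot\nu)^2\ge c_\epsilon W^2$. This proves (a).

### C.4 Crossed arcs and areas

By the implicit function theorem, there is a short curved arc $I'$ whose tangent line at each $s'$ meets the interior of $I$ transversally, at a point $\Xi(s')$ depending smoothly on $s'$. Differentiating $\nu(s')\cdot(\gamma(\Xi(s'))-\gamma(s'))=0$ and using $\kappa(s')>0$ shows that $\Xi'\ne0$. By (C.2), for suitable $M$ there is a set $S\subset I'$ of length at least $c$ such that the bound in (C.2) holds at both $s'$ and $\Xi(s')$ for all $s'\in S$.

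Consider a pair of units with $(w',b')$ $M$-tangent at $s'$ and $(w,b)$ $M$-tangent at $\Xi(s')$. At $\gamma(\Xi(s'))$ we have $|z'|\le C\sqrt W$, and nearby $|dz'/ds|\asymp W$ by transversality. Hence $|z'|\le1$ on an interval of length at least $c/W$ lying within $CW^{-1/2}$ of $\Xi(s')$. On that interval, $|z|\le C$ by Taylor's theorem. Also $|w\wedge w'|\ge cW^2$. Therefore
$$\int_I\phi'(z)^2\phi'(z')^2(w\wedge w')^2\,ds\ge cW^3 .$$

For each $s'\in S$, such pairs have $\mu\otimes\mu$-mass at least $c/W$. By Lemma 6, a given pair arises from a set of $s'$ of length at most $CW^{-1/2}$. By Fubini's theorem, the pairs arising from some $s'$ have mass at least $cW^{-1/2}$. Now (1) gives $\int_I\det g\,ds\ge cW^{5/2}$. ∎

## Appendix D. The profile of a tangent unit

**Lemma 9.** *The function $P$ tends to zero at $\pm\infty$ and has a unique maximizer $u_*$, which lies in $(0,2)$. The Fourier transforms of*
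$$k_0(v)=\phi(u_*-v^2)\qquad\text{and}\qquad k_1(v)=\phi'(u_*-v^2)$$
*have no common real zero.*

*Proof.* **The maximizer.** We have $P(u)=\int_0^\infty\phi'(u-x)x^{-1/2}dx$, which gives the limits. Integration by parts gives
$$\frac{P'(u)}{\phi'(u)}=\frac12\int_0^\infty\Big(1-\frac{\phi'(u-x)}{\phi'(u)}\Big)x^{-3/2}dx .$$
This is strictly decreasing, because $\phi'$ is strictly log-concave, and it is positive at $u=0$.

It remains to show that $P'(2)=\int_0^\infty\phi''(2-x)x^{-1/2}dx<0$. On $(0,2)$, the positive function $-\phi''(2-x)$ has mass $m_0=\frac14-\phi'(2)=0.1450\ldots$ and first moment $m_1=1-\phi(2)=0.1192\ldots$. By Jensen's inequality, this range contributes at most $-m_0^{3/2}m_1^{-1/2}<-0.159$. The ranges $(2,4)$ and $(4,\infty)$ contribute at most $m_0/\sqrt2+\phi'(2)/2<0.156$.

**Small frequencies.** Both transforms are real and even. Write $u=u_*$. The ratio $\log(1+e^z)/\phi(z)$ is increasing and is less than $2.42$ at $z=2$. Integrating by parts,
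$$\int v^2k_0\,dv=\frac12\int\log(1+e^{u-v^2})\,dv\le1.21\int k_0\,dv .$$
Hence $\hat k_0(\xi)\ge(1-0.605\,\xi^2)\int k_0>0$ for $|\xi|\le5/4$.

**Large frequencies.** Let $\xi\ge5/4$. For $j\ge0$, let $v_j=\sqrt{u+i\pi(2j+1)}$ be the principal root, and put $y_j=\operatorname{Im}v_j$. The poles of $\phi(u-v^2)$ in the upper half-plane are $v_j$ and $-\bar v_j$, and the residue at a pole $v$ is $-1/(2v)$.

Close the contour with the semicircles $|v|^2=|u+2\pi ij|$, $j\to\infty$. On them, $\phi(u-v^2)$ is bounded. It is exponentially small within angle $\pi/8$ of the real axis, and $e^{i\xi v}$ is exponentially small elsewhere. Summing residues, and then differentiating in $u$, gives
$$\hat k_0=2\pi\operatorname{Im}\sum_jE_j,\qquad\hat k_1=2\pi\operatorname{Im}\sum_jq_jE_j,\qquad E_j=\frac{e^{i\xi v_j}}{v_j},\quad q_j=\frac{i\xi v_j-1}{2v_j^2}.$$

For $0\le u\le2$ and $j\ge1$, we have $|v_0|\le1.93$, $y_0\ge0.92$, $|v_j|\ge3.06$ and $y_j\le|v_j|/\sqrt2$. Thus
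$$y_j/|v_j|^2<0.24<y_0/|v_0|^2.\tag{D.1}$$
Since $\partial_uy_j=-y_j/(2|v_j|^2)$, the gap $y_1-y_0$ increases with $u$. It is therefore at least $\sqrt{\pi/2}\,(\sqrt3-1)>0.91$.

Along $v=\sqrt{u+i\sigma}$, the quantity $e^{-\xi\operatorname{Im}v}/|v|$ decreases in $\sigma>0$, and $d\operatorname{Im}v/d\sigma\ge1/(2\sqrt2|v|)$. Comparison with an integral gives $\sum_{j\ge2}|E_j|\le\sqrt2\,e^{-\xi y_1}/(\pi\xi)$. Therefore
$$\sum_{j\ge1}\frac{|E_j|}{|E_0|}\le1.93\,e^{-0.91\xi}\Big(\frac1{3.06}+\frac{\sqrt2}{\pi\xi}\Big)<0.43 .$$
By (D.1), the quantity $4|q_jv_j|^2=\xi^2+2\xi y_j/|v_j|^2+|v_j|^{-2}$ is largest at $j=0$. So $|q_j|\le0.64|q_0|$ for $j\geq1$, and $\sum_{j\ge1}|q_jE_j|<0.28|q_0E_0|$.

Both series are thus nonzero, and the argument of their ratio differs from $\arg q_0$ by at most $\arcsin0.43+\arcsin0.28<\pi/4$. With $\vartheta=\arg v_0\in(\pi/8,\pi/4]$, we have $\arg(i\xi v_0-1)\in(\pi/2+\vartheta,\pi)$. Hence
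$$\arg q_0\in(\pi/2-\vartheta,\ \pi-2\vartheta)\subset(\pi/4,\ 3\pi/4).$$
The ratio of the two series is not real, so their imaginary parts cannot both vanish. ∎

## Appendix E. Convex boundaries: proof of Theorem 2 and Corollary 3

Note that $W^{3/2}J=W^{3/2}\mathcal L+\omega\,\mathbb E[\alpha^2+r^2]$, so the claimed optimal value of $W^{3/2}J$ is $7\omega$. The optimal slope will be $D_*=2P_*m\kappa^{-1/2}$, which satisfies
$$\int_\Sigma\rho\,\Lambda(D_*)\,ds=4\omega,\qquad\rho\,\Lambda'(D_*)=-\frac{2\omega}{P_*}\sqrt\kappa.\tag{E.1}$$
We always represent $p-s$ in $[-|\Sigma|/2,|\Sigma|/2]$. Since $\Sigma$ is convex and $\kappa>0$,
$$\nu(p)\cdot(\gamma(p)-\gamma(s))=(p-s)^2\,\Gamma(s,p-s),\tag{E.2}$$
where $\Gamma$ is smooth and positive, and $\Gamma(s,0)=\kappa(s)/2$.

### E.1 A network that attains the optimum

It suffices to treat finite $n\ge\lambda^{-1/7-\delta}$. Fix a small $\epsilon>0$ and put $n_1=n-\lceil\epsilon n\rceil$.

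**Tangent units.** Choose $p_1,\dots,p_{n_1}$ equally spaced with respect to $m\,ds$. Take units with $a_j=\sqrt2\,Wn/n_1$ and $z_j=u_*+W\nu(p_j)\cdot(x-\gamma(p_j))$. They contribute
$$f_1=\frac{\sqrt2\,W}{n_1}\sum_j\phi(z_j)$$
to the output, and $3+O(\epsilon)$ to $\mathbb E[\alpha^2+r^2]$.

At $x=\gamma(s)+\tau\nu(s)/W$ with $|\tau|\le1$, the sum $f_1$ is a trapezoidal rule for $\sqrt W\,H(s,\tau)$, where
$$H(s,\tau)=\sqrt2\int\phi\big(u_*+\tau\,\nu(p)\cdot\nu(s)-v^2\Gamma(s,p-s)\big)\,m(p)\,dv,\qquad p=s+\frac v{\sqrt W}.$$
Each derivative of the integrand in $(s,\tau,v)$ is $O(e^{-cv^2})$. So $H$ has bounded derivatives of all orders, and $\partial_\tau H\to2P(u_*+\tau)\,m\kappa^{-1/2}$ uniformly. As a periodic function of $p$, the integrand has $k$-th derivative $O(W^{k/2})$. The quadrature error is therefore $O(W(\sqrt W/n_1)^k)$ for every $k$. Since $\sqrt W\asymp\lambda^{-1/7}$, we get $f_1=\sqrt W\,H+o(1)$.

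**Correction.** Fix a small $t_0>0$ and a cutoff $\zeta(t)$, supported in the tubular neighborhood of $\Sigma$ and equal to $1$ for $|t|\le t_0$. Put
$$f_2=\epsilon WF-\sqrt W\,H(s,0)\,\zeta(t),\qquad f=f_1+f_2 .$$
We bound $yf$ in three regions.

- For $|t|\le1/W$, we have $yf\ge cW^{3/2}|t|-o(1)$, and $f(s,vW^{-3/2})\to vD_*(s)$ for each $v$.
- For $1/W\le|t|\le t_0$, the units with $\nu(p_j)\cdot\nu(s)\ge0$ are nondecreasing in $t$, and the others have $z_j\le-cW$. Comparison with $t=\pm1/W$ gives $yf\ge c\sqrt W$.
- At distance more than $t_0$ from $\Sigma$, we have $yf_2\ge c\epsilon W$. Also $f_1\ge0$ outside $\Sigma$ and $f_1=o(1)$ inside.

By dominated convergence and (E.1), $W^{3/2}\mathcal L\to4\omega$. By (C.1), this limit survives a uniform $o(1)$ error in $f_2$ on a square containing the support of $\rho$.

**Realizing the correction.** Up to an additive constant, $f_2/(\epsilon W)$ lies in a bounded family that does not depend on $\epsilon$ once $\epsilon\sqrt W\ge1$. Apply Lemma 8, discard the units with $|w|>W^{1/10}$, and replace the measure by a finitely supported one. This can be done with error $O(W^{-2})$ on the square.

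By Jackson's theorem, each remaining unit is within $O(W^{-2})$ of a polynomial of degree at most $W^{1/5}$ on the square. These polynomials lie in a space of dimension $O(W^{2/5})$. By Carathéodory's theorem, $O(W^{2/5})=o(n)$ of the units suffice, with coefficients $\sigma_i\neq0$ satisfying $\sum|\sigma_i|\le C_1$ and with error still $O(W^{-2})$.

Use $n_i'=\lceil\epsilon n|\sigma_i|/(2C_1)\rceil$ copies of unit $i$, each with $a=\epsilon Wn\sigma_i/n_i'$. This takes at most $\epsilon n$ units, all with $|\alpha|\le2C_1$ and $r=o(1)$. Set the unused units to zero. The added penalty is $O(\epsilon)$, and letting $\epsilon\to0$ gives
$$\limsup W^{3/2}J_n^*\le7\omega .$$

### E.2 The lower bound and condensation

Consider any networks with $J=O(W^{-3/2})$. Negating a unit changes $f$ by a constant, which $a_0$ absorbs, and leaves $g$ and the penalty unchanged. We may thus assume that $\max_\Sigma z+\min_\Sigma z\le0$ for every unit. Write
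$$z=u+|w|\,\nu(p)\cdot(x-\gamma(p)),\qquad u=\max_\Sigma z .$$

We claim that as $|w|\to\infty$, uniformly in $p$ and $u$,
$$|w|^{1/2}\int_\Sigma\phi'(z)\,\nu(p)\cdot\nu(s)\,\sqrt{\kappa(s)}\,ds=\sqrt2\,P(u)+o(1).\tag{E.3}$$
Our normalization gives $z\le-c|w|$ on a fixed neighborhood of the minimum point of $z$, so that neighborhood is negligible. On the rest of $\{|s-p|\ge\eta\}$, we have $|dz/ds|\ge c\eta|w|$, and the contribution is $O(\eta^{-1}|w|^{-1/2})$. On $\{|s-p|\le\eta\}$, substitute $z=u-v^2$, so that $ds=(1+O(\eta))\sqrt{2/(\kappa|w|)}\,dv$. The omitted range $|v|\ge c\eta|w|^{1/2}$ contributes $O(\eta^{-1}|w|^{-1/2})$ to $P(u)$. Letting $\eta\to0$ proves (E.3).

By Lemma 6, the left side of (E.3) is bounded for all units. So the units with $r\le W^{-1/2}$ are negligible in $\int\sqrt\kappa\,D$. With $\varpi=P(u)/P_*\in(0,1]$, we obtain
$$\int_\Sigma\sqrt\kappa\,D\,ds=P_*\,\mathbb E\big[\alpha\sqrt{2r}\,\varpi\big]+o(1).\tag{E.4}$$

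Let $B_L=\Lambda_L(D)-\Lambda_L(D_*)-\Lambda_L'(D_*)(D-D_*)$. For $L\ge1$, the function $\Lambda_L-\Lambda_1$ is convex, so
$$B_L\ge B_1\ge c\min(|D-D_*|,|D-D_*|^2).$$
Expand (B.2) around $D_*$ and let $L\to\infty$ slowly, using the bound on $\|D\|_{L^1}$. With (E.1), this gives
$$W^{3/2}\mathcal L\ge8\omega-\frac{2\omega}{P_*}\int_\Sigma\sqrt\kappa\,D\,ds+\int_\Sigma\rho B_1\,ds-o(1).$$
Substitute (E.4), add the penalty, and complete the squares:
$$W^{3/2}J\ge7\omega+\omega\,\mathbb E\Big[(\alpha-\sqrt{2r}\,\varpi)^2+(r-1)^2+2r(1-\varpi^2)\Big]+\int_\Sigma\rho B_1\,ds-o(1).\tag{E.5}$$
Together with §E.1, this proves the formula for $J_n^*$.

From now on, suppose that $W^{3/2}J\le7\omega+o(1)$. By (E.5), $D\to D_*$ in $L^1(\Sigma)$. Also $r\to1$ and $\alpha\to\sqrt2$ in $L^2(\mu)$, and $u\to u_*$ in probability by Lemma 9. Define
$$G=\{|\alpha-\sqrt2|+|r-1|+|u-u_*|\le\epsilon_\lambda\},$$
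with $\epsilon_\lambda\to0$ slowly enough that
$$\mathbb E[(1+\alpha^2+r^2)1_{G^c}]\to0.\tag{E.6}$$
This proves (a), apart from the distribution of $p$.

### E.3 The magnification law

Put $h(s)=\sqrt{2/(W\kappa(s))}$ and $v=(s-p)/h(p)$. For $q\in L^1(\mathbb R)$, define
$$\mathcal Aq(s)=\mathbb E\big[1_G\,q(v)/h(p)\big],\qquad\text{so that}\quad\|\mathcal Aq\|_{L^1(\Sigma)}\le\|q\|_{L^1(\mathbb R)}.$$
In this subsection, $o(1)$ refers to the norm of $L^1(\Sigma)$.

At $x=\gamma(s)+\tau\nu(s)/W$, equation (E.2) and Taylor expansion give
$$z\to u_*+\tau-v^2,\qquad w\cdot\nu(s)/W\to1,\qquad h(s)\,w\cdot T(s)\to-2v,\tag{E.7}$$
uniformly on $G$ and locally uniformly in $v$. Everywhere on $\Sigma$, we have $z\le C-cv^2$ and $h|w\cdot T|\le C|v|$. Let $f^G=\mathbb E[1_G\,a\phi(z)]$. Dominated convergence in $v$ gives, on $\Sigma$,
$$D=2\kappa^{-1/2}\mathcal Ak_1+o(1),\qquad W^{-1/2}f^G=2\kappa^{-1/2}\mathcal Ak_0+o(1).\tag{E.8}$$
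In the first relation, the units outside $G$ are negligible by Lemma 6 and (E.6).

Consider the closed subspace
$$\mathcal I=\Big\{q\in L^1(\mathbb R):\ \mathcal Aq\to m\int q\ \text{ in }L^1(\Sigma)\Big\}.$$
We establish three facts about it.

*First, $k_1\in\mathcal I$.* This follows from (E.8) and $D\to D_*$. Testing $\mathcal Ak_1$ against continuous functions shows that the distribution of $p$ tends to $m\,ds$, which completes (a).

*Second, $\mathcal I$ is translation invariant.* For $\eta\in\mathbb R$, let $S_\eta\psi(s)=\psi(s+\eta h(s))$. These operators are uniformly bounded on $L^1(\Sigma)$ for small $\lambda$, and $S_\eta m\to m$. Moreover,
$$S_\eta\mathcal Aq=\mathcal A[q(\cdot+\eta)]+o(1).\tag{E.9}$$
For $q\in C_c^1$, this holds because $h(s)/h(p)\to1$ at bounded $v$. It extends to $L^1$ by density.

*Third, $k_0(\cdot+\eta)-k_0\in\mathcal I$ for every $\eta$.* Along the convex curve $\Sigma$, the function $f-f^G$ has total variation at most $2\,\mathbb E[|a|1_{G^c}]=o(W)$. Hence $\|(S_\eta-1)(f-f^G)\|_{L^1}=o(\sqrt W)$. By Lemma 7, $\|f\|_{L^1(\Sigma)}=O(1)$. So $(S_\eta-1)W^{-1/2}f^G\to0$, and (E.8) and (E.9) give $\mathcal A[k_0(\cdot+\eta)-k_0]\to0$.

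Wiener's theorem states that a closed translation-invariant subspace of $L^1(\mathbb R)$ is all of $L^1(\mathbb R)$ if its Fourier transforms have no common zero (Rudin, 1991, Theorem 9.4). A common zero $\xi$ for $\mathcal I$ would satisfy $\hat k_1(\xi)=0$, so $\xi\ne0$. The third fact would then force $\hat k_0(\xi)=0$, contradicting Lemma 9. Hence $\mathcal I=L^1(\mathbb R)$.

Finally, let $q_j(v)=v^j\phi'(u_*+\tau-v^2)^2$. By (E.7) and dominated convergence,
$$\begin{pmatrix}\dfrac{g^G(\nu,\nu)}{W^2h}&-\dfrac{g^G(\nu,T)}{2W}\\[2ex]-\dfrac{g^G(\nu,T)}{2W}&\dfrac{h\,g^G(T,T)}4\end{pmatrix}=\begin{pmatrix}\mathcal Aq_0&\mathcal Aq_1\\\mathcal Aq_1&\mathcal Aq_2\end{pmatrix}+o(1)\longrightarrow m\begin{pmatrix}Q_0&0\\0&Q_2\end{pmatrix}$$
in $L^1(\Sigma)$. The matrix on the left has determinant $\det g^G/(4W^2)$. The square root of this determinant converges in measure and is bounded by the trace, which converges in $L^1$. It therefore converges in $L^1$, which proves (b). Part (d) follows from (b) and (B.1).

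### E.4 The limiting metric and its curvature

Let $\zeta$ be continuous with compact support, and let $L_p$ be the tangent line at $p$. Integrating over the level lines of each unit gives
$$\frac1W\int\zeta g\,dx=\mathbb E\Big[r\,\nu(p)\nu(p)^\top\!\int\phi'(z)^2\Big(\int_{w\cdot x+b=z}\zeta\Big)dz\Big]\longrightarrow\frac16\int_\Sigma m\,\nu\nu^\top\Big(\int_{L_p}\zeta\Big)dp,$$
by (a) and (E.6). The map $(p,l)\mapsto\gamma(p)+lT(p)$ covers the exterior of $\Sigma$ twice and has Jacobian $\kappa|l|$. So the limit is $\int\zeta g_\infty\,dx$.

Similarly, use the two preactivations in (1) as coordinates. Pairs with $|\nu(p)\wedge\nu(p')|\le\eta$ contribute $O(\eta)$ to $W^{-2}\int\zeta\det g$. For the other pairs in $G$, the intersection of any two fixed level lines tends uniformly to $L_p\cap L_{p'}$. Hence
$$\frac1{W^2}\int\zeta\det g\,dx\to\frac1{72}\iint m(p)m(p')\,|\nu(p)\wedge\nu(p')|\,\zeta(L_p\cap L_{p'})\,dp\,dp'.$$
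Let a subscript $i$ denote evaluation at $p_i$. Differentiating $\nu_i\cdot(x-\gamma_i)=0$ gives $\nu_i\cdot dx=\pm\kappa_il_i\,dp_i$. Each exterior point arises from two ordered pairs, so the limit equals $\int\zeta\det g_\infty\,dx$, where
$$\det g_\infty=\frac{m_1m_2\,(\nu_1\wedge\nu_2)^2}{36\,\kappa_1\kappa_2l_1l_2}.$$
This proves (c). ∎

For Corollary 3, write $p_{1,2}=\bar s\mp\eta$. By (E.2), the ratios $l_i/\eta$ extend smoothly to $\eta=0$ with value $1$. Also $|\nu_1\wedge\nu_2|\sim2\kappa\eta$ and $t\sim\kappa\eta^2/2$. The first claim follows.

In these coordinates, $g_\infty=\frac16\sum_im_i\kappa_il_i\,dp_i^2=\eta\,\tilde g$. The metric $\tilde g$ is smooth up to $\eta=0$, where it equals $\frac{m\kappa}3(d\bar s^2+d\eta^2)$. The formula for a conformal change in two dimensions gives
$$R_\infty=\eta^{-1}\big(\tilde R-\tilde\Delta\log\eta\big)\sim\frac3{m\kappa\eta^3},$$
which is the second claim. ∎

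## Appendix F. The sphere: proof of Theorem 4

In this appendix, $r=|x|$, $A=\lambda^{-1/3}$ and $b_*=(d-2)^{-1/2}$. After negating units, we may assume that $b\le0$.

### F.1 Existence and optimality conditions

Along a minimizing sequence, $a_0$ and $\mathbb E[a^2+|w|^2]$ are bounded. So the measures are tight once we allow $b=-\infty$. Along a subsequence, the outputs converge pointwise and boundedly, and the penalty is lower semicontinuous. Units with $b=-\infty$ can be replaced by zero units, so a minimizer exists. By convexity, its average over rotations is also a minimizer.

Fix a rotation-invariant minimizer, and let $\varrho=y\rho\,\phi(-yf)$, which is radial. Varying $a_0$ gives $\int\varrho=0$. Mixing $\mu$ with a point mass shows that almost every unit maximizes
$$aU-\lambda(a^2+|w|^2),\qquad U(w,b)=\int\varrho\,\phi(z)\,dx .$$
Thus $a=U/(2\lambda)$, and $(w,b)$ maximizes $U^2/(4\lambda^2)-|w|^2$. Units with $w=0$ have $a=0$ and do not contribute to $f$.

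Let $p_d(t)\propto(1-t^2)^{(d-3)/2}1_{|t|<1}$ be the density of a coordinate of a uniform point on the sphere, and put $\psi(t)=tp_d(t)$. The supremum of $\psi$ is approached only at $b_*$. Define
$$\Psi(r)=\int_{|x|>r}\varrho\ge0,\qquad H(t)=\int_{x_1>t}\varrho=\int_0^\infty\Psi(r)\,\psi(t/r)\,\frac{dr}r,$$
where the last equality is an integration by parts. The function $H$ is odd and continuous. For $t>0$, it is nonnegative and $H(t)/t$ is nonincreasing.

Let $X$ have density $\phi'$, and put $Y=(X-b)/|w|$. Then
$$U=\mathrm E_XH(Y),\qquad f'(r)=r^{-1}\,\mathbb E\big[a\,\mathrm E_X\psi(Y/r)\big].\tag{F.1}$$
Since $b\le0$, the density of $Y$ is at least as large at $t>0$ as at $-t$. Hence $a\ge0$, and $f$ is nondecreasing in $r$.

### F.2 Locating the units

Consider the network with $a=A$, $b=-1$, $w$ uniform on the unit sphere, and $a_0$ chosen so that $f(1)=0$. By (F.1), its output is $A$ times a fixed function with positive derivative, so it has $J\le C/A$. The minimizer therefore satisfies $\mathcal L\le C/A$ and $\mathbb Ea^2\le CA^2$.

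Let $\bar H=\max H=H(t_1)$ and $\bar a=\bar H/(2\lambda)$, so that $a\le\bar a$. Monotonicity of $f$ gives $\Psi(r)\le Cr^d\Psi(1/2)$ for $r\le1/2$. Also $\Psi$ increases on $[0,1]$. So for $t>0$,
$$\frac{H(t)}t\le C\int_0^\infty\frac{\Psi}{r^2}\,dr\le C\int_{1/2}^\infty\Psi\,dr\le CH(1/4)\le C\bar H,$$
and hence $t_1\ge c$.

Test optimality against a unit with $|w|=A^{3/4}$ and $-b/|w|=t_1(1-A^{-1/2})$. Its $Y$ lies in $[t_1(1-2A^{-1/2}),\,t_1]$ except with probability $O(e^{-cA^{1/4}})$. Since $H(t)/t$ is nonincreasing, it has $U\ge(1-CA^{-1/2})\bar H$. Thus almost every unit of the minimizer satisfies
$$a^2-|w|^2\ge(1-CA^{-1/2})\,\bar a^2-A^{3/2}.$$
Averaging gives $\bar a\le CA$, and then
$$|w|^2+(\bar a^2-a^2)\le CA^{3/2}.\tag{F.2}$$

Since $p_d$ is bounded and $|\phi''|\le\phi'$, near $r=1$ we have $f'\le CA$ and $|f''|\le C\,\mathbb E[a|w|]\le CA^{7/4}$. So $f$ is affine up to $o(1)$ on $|r-1|\le L/A$, for each fixed $L$. As in Lemma 7, the bound $\mathcal L\le C/A$ gives $|f(1)|\le C$ and $\Lambda_L(f'(1)/A)\le C+o(1)$, with $C$ independent of $L$. Hence $f'(1)\ge cA$.

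This has two consequences. First, $\bar a\ge cA$ by (F.1). So (F.2) gives $a/\bar a\to1$ uniformly, and $J\asymp1/A$. Second, the bound on $f''$ and monotonicity give $yf\ge cA^{1/4}$ outside the shell $|r-1|\le A^{-3/4}$.

Radii outside this shell therefore contribute $O(e^{-cA^{1/4}})$ to the integral defining $H$, whereas $\bar H\ge cA^{-2}$. Up to a uniform error $o(\bar H)$, the function $H(t)$ is thus a multiple of an average of $\psi(t/r)$ over $r=1+o(1)$. So for each $\epsilon>0$ and small $\lambda$,
$$H(t)\le(1-c_\epsilon)\bar H\quad\text{whenever }|t-b_*|>\epsilon .$$
But $\mathrm E_XH(Y)/\bar H=a/\bar a\to1$. Hence $Y\to b_*$ in probability, uniformly over units. Equivalently, $|w|\to\infty$ and $-b/|w|\to b_*$.

### F.3 The volume element

By rotation invariance, $g$ has a radial eigenvalue and a tangential eigenvalue of multiplicity $d-1$. They are
$$\mathbb E\Big[\frac{|w|}r\int\phi'(z)^2\,p_d(\theta)\,\chi(\theta)\,dz\Big],\qquad\theta=\frac{z-b}{|w|r},$$
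with $\chi(\theta)=\theta^2$ and $\chi(\theta)=(1-\theta^2)/(d-1)$ respectively. Divided by $\mathbb E|w|$, they converge to $p_d(b_*/r)\chi(b_*/r)/(6r)$. The convergence is locally uniform in $r>0$, except for the radial eigenvalue near $r=b_*$ when $d=3$. There it stays bounded while the tangential limit vanishes, so the determinant still converges locally uniformly.

With $\sigma=b_*^2/r^2$, the limiting magnification is proportional to $\sigma^{(d+2)/4}(1-\sigma)_+^{(d+1)(d-2)/4}$. This is $\mathcal V_d$. Its unique maximum is at $\sigma=(d+2)/d^2$, that is, at $r=d/\sqrt{d^2-4}$. ∎

## Appendix G. Finite samples: proof of Proposition 5

Choose a deterministic network of width $n$ with $J\le J_n^*+o(W^{-3/2})$. Both classes have positive probability, so this network has $|a_0|+\mathbb E|a|\le CW$. With probability tending to one, both labels occur with frequency bounded below. In that event, the same bound, with a larger constant, holds for every network with $\hat J\le CW^{-3/2}$.

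Each unit is an average of indicators of half-planes, a class of VC dimension 3. The outputs with $|a_0|+\mathbb E|a|\le CW$ therefore have Rademacher complexity $O(W/\sqrt N)$. Since $\ell$ is 1-Lipschitz, symmetrization and contraction (Bartlett and Mendelson, 2002) bound the expected supremum of $|\hat J-J|$ over this class by $CW/\sqrt N$. This is $o(W^{-3/2})$, because $N/W^5\to\infty$.

With probability tending to one, the chosen network thus has $\hat J\le J_n^*+o(W^{-3/2})$, and so does every empirical near-minimizer. Each near-minimizer then lies in the class above, so it satisfies $J\le J_n^*+o(W^{-3/2})=(1+o(1))J_n^*$. ∎
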